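\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amsfonts, bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Pall}{\mathcal P_{\mathrm{all}}}
\newcommand{\Pind}{\mathcal P_{\mathrm{ind}}}

\title{Sample Complexity of Forecast Aggregation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal wants to combine the posterior beliefs that $n$ experts hold about a binary event. Each expert has $m$ possible signals, and the principal knows only a record of past forecasts and outcomes. Lin and Chen proved that, to come within $\eps$ of the optimal squared loss with probability $1-\delta$, a record of length $\Omega((m^{n-2}+\log(1/\delta))/\eps)$ is necessary and one of length $O((m^n+\log(1/\delta))/\eps^2)$ is sufficient. We give a short, elementary proof of this theorem, which also closes its gap: the answer is $\Theta((m^n+\log(1/\delta))/\eps)$. The lower bound hides bits in rare samples and flips the bits that were never seen. It needs no reduction from distribution learning and no distance between distributions. The upper bound uses Hoeffding's inequality and one union bound. Similar arguments give the tight bound $\Theta(\log(1/\delta)/\eps)$ for conditionally independent experts.
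\end{abstract}

\section{Introduction}
Suppose three doctors, each having run a different test, put your chance of having some illness at 20\%, 50\% and 70\%. What should you believe? That depends on how the tests are correlated, which none of the doctors may know. The hospital does, however, keep their earlier forecasts together with the final diagnoses, so you might try to learn a rule for combining them. Lin and Chen \cite{LC23} formalized this situation and studied the following question:
\begin{center}
\emph{How long must the record be before a nearly optimal rule can be learned from it?}
\end{center}
Their main theorem \cite[Theorem 4.1]{LC23} says that the answer is exponential in the number of experts. For $n$ experts with $m$ signals each, excess squared loss $\eps$, and failure probability $\delta$, the sample complexity $T_{\Pall}(\eps,\delta)$ satisfies
\begin{equation}\label{eq:LC}
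O\Big(\frac{m^n+\log(1/\delta)}{\eps^2}\Big) ~\ge~ T_{\Pall}(\eps,\delta) ~\ge~ \Omega\Big(\frac{m^{n-2}+\log(1/\delta)}{\eps}\Big).
\end{equation}
They conjectured that the true dependence on $\eps$ is $1/\eps$. The purpose of this paper is to give a simpler proof of \eqref{eq:LC}.

\paragraph{Main results}
The simpler proof improves both sides of \eqref{eq:LC}, until they meet.
\begin{itemize}
\item[(1)] For general distributions, the sample complexity is $\Theta\big(\frac{m^n+\log(1/\delta)}{\eps}\big)$. (Theorem~\ref{thm:general}.)
\end{itemize}
The second result of Lin and Chen \cite[Theorem 5.2]{LC23} concerns experts who are independent given the event. It places the sample complexity between $\Omega(\frac1\eps\log\frac1\delta)$ and $O(\frac1{\eps^2}\log\frac1{\eps\delta})$. We reprove and sharpen it too, in a separate section that is not needed for result (1).
\begin{itemize}
\item[(2)] For conditionally independent experts, the sample complexity is $\Theta\big(\frac1\eps\log\frac1\delta\big)$. (Theorem~\ref{thm:ind}.)
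\end{itemize}

\paragraph{Overview of the proofs}
A lower bound faces an obstacle identified in \cite{LC23}: the reports are computed from the unknown distribution, so their numerical values may give it away. Lin and Chen therefore use a family in which the map from signals to reports is fixed and one-to-one. They keep the map fixed by perturbing two coordinates in a checkerboard pattern. We borrow both of these ideas.

The difference lies in the size of the perturbation. Lin and Chen move the optimal forecast by about $\sqrt\eps$ everywhere. Samples then carry small amounts of information, which must be measured. Their proof converts an aggregator into an estimate of a distribution, constructs a geometrically tilted family of distributions, and decodes hidden signs from the estimate. It bounds the chance of decoding each sign by a Hellinger distance calculation with a random number of samples. A further testing argument supplies the term $\log(1/\delta)$.

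We move the optimal forecast from $0$ to $1$, but only on an event of probability about $\eps$. A sample now involves one hidden bit with probability $O(\eps)$, and otherwise none. Flipping all the bits that no sample involved leaves the data exactly the same, so there is nothing to measure. Both terms of the lower bound follow from this one observation. To make the reports one-to-one, we simply give all experts the same signal outside the rare event.

For the upper bound, Lin and Chen quote the sample complexity of learning a distribution in total variation distance. We analyze the same aggregator directly, by a union bound over the ways in which its error can be divided among the report vectors.

\subsection{Related Works}

\paragraph{Forecast aggregation}
The closest work is \cite{LC23}, and we know of no other proof of the lower bound in \eqref{eq:LC}. Babichenko and Garber \cite{BG21} earlier studied an online version of the learning problem. It is well known that two signals can each be useless while their XOR determines the event (see, e.g., \cite{ABS18}); our construction contains many disjoint copies of this example. Recent papers such as \cite{CPT26, GLM26, TZ26} consider robust or computational formulations of aggregation.

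\paragraph{Lower bounds in PAC learning}
Placing unknown labels on a set of probability $O(\eps)$ is the classical method for lower bounds in realizable PAC learning \cite{BEHW89, EHKV89}. Our contribution is to see that it applies here, even though the inputs to the aggregator are themselves posteriors of the unknown distribution.

\paragraph{Fast rates for regression}
The rate $(d+\log(1/\delta))/T$ is known for bounded least squares over a convex $d$-dimensional class; see \cite[Section 5.1]{Kol11} and the discussion in \cite{PZ23}. The order of the upper bound in Theorem~\ref{thm:general} can also be deduced from that theory, which rests on localized empirical processes. For this half of the theorem, we claim only an elementary proof. The upper bound in Theorem~\ref{thm:ind} uses the classical device of checking a monotone estimating equation at two fixed points (e.g., \cite{Hub64}).

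\section{Model}
We work in the model of \cite{LC23}.

\subsection{Forecast Aggregation}
An outcome $\omega\in\{0,1\}$ and a signal profile $\bm s=(s_1,\dots,s_n)\in[m]^n$, where $[m]=\{1,\dots,m\}$, are drawn from a joint distribution $P$. Expert $i$ sees $s_i$ and reports $r_i=P(\omega=1\mid s_i)$. An \emph{aggregator} is a function $f:[0,1]^n\to[0,1]$ of the report vector $\bm r=(r_1,\dots,r_n)$. The squared loss $\E_P[(f(\bm r)-\omega)^2]$ is minimized by the conditional expectation $f^*(\bm r)=P(\omega=1\mid\bm r)$. By orthogonality, the loss of $f$ exceeds this minimum by
\[
\err_P(f)=\E_P\big[(f(\bm r)-f^*(\bm r))^2\big].
\]

\subsection{Sample Complexity of Forecast Aggregation}
A \emph{learner} receives $T$ independent samples $(\bm r^{(t)},\omega^{(t)})$, $t=1,\dots,T$, generated by $P$. It sees neither $P$ nor the signals. It may randomize, and it outputs an aggregator $\hat f$. We say that it \emph{fails} if $\err_P(\hat f)>\eps$.

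\begin{definition}
For a family $\mathcal P$ of distributions, the \emph{sample complexity} $T_{\mathcal P}(\eps,\delta)$ is the least $T$ for which some learner fails with probability at most $\delta$ under every $P\in\mathcal P$.
\end{definition}

\section{Preliminaries}
Logarithms are natural. Apart from Markov's inequality, the main theorem uses one outside result.

\begin{fact}[Hoeffding's inequality \cite{Hoe63}]\label{fact:hoeffding}
If $\bar Y$ is the average of $\ell\ge1$ independent $\mathrm{Bernoulli}(q)$ variables, then $\Pr[(\bar Y-q)^2\ge u]\le 2e^{-2\ell u}$ for all $u\ge0$.
\end{fact}

We also record two routine estimates. By convexity, $e^{-2u}\le 1-\frac23u$ on $[0,1]$. So a random variable $U\in[0,1]$ satisfies
\begin{equation}\label{eq:chord}
\E[e^{-2U}]\le 1-\tfrac23\E[U]\le e^{-\frac23\E[U]}.
\end{equation}
Next, for $0\le q\le\frac12$ and $0<\delta\le\frac14$ we have $e^{-2q}\le 1-q$ and $2\delta\le\sqrt\delta$. Hence
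\begin{equation}\label{eq:log}
(1-q)^T\le 2\delta \quad\text{implies}\quad \log(1/\delta)\le 4qT.
\end{equation}

\section{Sample Complexity for General Distributions}

\begin{theorem}\label{thm:general}
Let $m,n\ge2$, and let $\Pall$ consist of all distributions on $[m]^n\times\{0,1\}$. Then
\[
7\cdot\frac{m^n+\log(1/\delta)}{\eps} ~\ge~ T_{\Pall}(\eps,\delta) ~\ge~ \frac1{1600}\cdot\frac{m^n+\log(1/\delta)}{\eps}.
\]
The upper bound holds for all $\eps,\delta\in(0,1)$, and the lower bound for $\eps\le\frac1{80}$ and $\delta\le\frac14$.
\end{theorem}

This implies \eqref{eq:LC}. A lower bound needs some restriction on the parameters, since no samples are required when $m=1$ or $\eps\ge\frac14$. Our range contains the range treated in \cite{LC23}, where the proof needs $\eps<2\cdot10^{-6}$ and $\delta<0.01$.

\subsection{Proof of the Upper Bound}
Let $\hat f(x)$ be the average outcome among the samples with report vector $x$, or $\frac12$ if there are none. Let $\mathcal X$ be the set of report vectors $x$ whose probability $P(x)$ is positive, and let $N=|\mathcal X|\le m^n$. Put $\Delta(x)=(\hat f(x)-f^*(x))^2\le1$, so that $\err_P(\hat f)=\sum_{x\in\mathcal X}P(x)\Delta(x)$.

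\begin{lemma}\label{lem:fixed}
For each fixed function $u:\mathcal X\to[0,1]$,
\[
\Pr\big[\Delta(x)\ge u(x)\text{ for all }x\in\mathcal X\big]\le 2^N e^{-\frac23T\,\E[u(\bm r)]}.
\]
\end{lemma}
\begin{proof}
Condition on $\bm r^{(1)},\dots,\bm r^{(T)}$, and let $T_x$ be the number of these that equal $x$. The outcomes are now independent, and those attached to $x$ are $\mathrm{Bernoulli}(f^*(x))$. In particular the $\Delta(x)$ are independent. By Fact~\ref{fact:hoeffding}, the conditional probability of the event is at most
\[
\prod_{x\in\mathcal X}2e^{-2T_xu(x)}=2^N\prod_{t=1}^Te^{-2u(\bm r^{(t)})},
\]
where the factors with $T_x=0$ are trivially valid. Take expectations and apply \eqref{eq:chord} to each sample.
\end{proof}

Suppose the learner fails. Then the $N$ numbers $\frac{2N}{\eps}P(x)\Delta(x)$ sum to more than $2N$, so their integer parts sum to more than $N$. Hence there are integers $a_x\ge0$ with $\sum_xa_x=N$ such that
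\[
\Delta(x)\ge u_a(x):=\frac{\eps\,a_x}{2N\,P(x)}\qquad\text{for all }x\in\mathcal X.
\]
There are $\binom{2N-1}{N}\le4^N$ possible vectors $a$. Each has $\E[u_a(\bm r)]=\eps/2$, and only those with $u_a\le1$ can occur. Lemma~\ref{lem:fixed} and a union bound give
\[
\Pr[\err_P(\hat f)>\eps]\le 8^Ne^{-T\eps/3}.
\]
This is at most $\delta$ for $T=\lceil 3(m^n\log8+\log(1/\delta))/\eps\rceil\le 7(m^n+\log(1/\delta))/\eps$. \qed

\subsection{Proof of the Lower Bound}
A \emph{block} is a subset of $[m]^n$ of the form
\[
\{2a-1,2a\}\times\{2b-1,2b\}\times\{s_3\}\times\dots\times\{s_n\},\qquad a,b\in\{1,\dots,\lfloor m/2\rfloor\}.
\]
The blocks are disjoint, and there are $k=\lfloor m/2\rfloor^2m^{n-2}\ge m^n/9$ of them. Let $\eta=40\eps\le\frac12$. Given $z\in\{0,1\}^k$, with one bit $z_B$ for each block $B$, the distribution $P_z$ makes one of two kinds of draw.
\begin{itemize}
\item \emph{Common draw} (probability $1-\eta$). Choose $j\in[m]$ uniformly, give every expert the signal $j$, and let $\omega=1$ with probability $j/m$.
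\item \emph{Rare draw} (probability $\eta$). Choose $\bm s\in[m]^n$ uniformly. If $\bm s$ lies in a block $B$, let $\omega=z_B$ when $s_1+s_2$ is odd, and $\omega=1-z_B$ when it is even. If $\bm s$ lies in no block (possible only for odd $m$), let $\omega$ be a fair coin.
\end{itemize}

The bits have no effect on the reports, but a good aggregator must know most of them.

\begin{lemma}\label{lem:family}
\hfill
\begin{enumerate}
\item Under every $P_z$, expert $i$ reports $r_i=(1-\eta)\frac{s_i}{m}+\frac\eta2$.
\item If $z$ and $z'$ differ in at least $k/2$ bits, then $\err_{P_z}(f)+\err_{P_{z'}}(f)>2\eps$ for every aggregator $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
The signal $s_i$ is uniform in both kinds of draw, so given $s_i$ the draw is still rare with probability $\eta$. Fixing $s_i$ leaves at least one of $s_1,s_2$ free, so within each block the two parities of $s_1+s_2$ remain equally likely. Thus $\omega$ is a fair coin given $s_i$ and a rare draw. This proves the first item, and shows that $\bm r$ determines $\bm s$ in the same way for all $z$.

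Each block $B$ has two profiles with $s_1+s_2$ odd. They have $s_1\ne s_2$, so they arise only in rare draws. Each of them therefore has probability $\eta/m^n$ and optimal forecast $z_B$. So on at least $k$ such profiles, the optimal forecast is $0$ under one of $P_z,P_{z'}$ and $1$ under the other. Since $y^2+(1-y)^2\ge\frac12$ for every $y$,
\[
\err_{P_z}(f)+\err_{P_{z'}}(f)\ge k\cdot\frac{\eta}{m^n}\cdot\frac12\ge\frac\eta{18}>2\eps.\qedhere
\]
\end{proof}

\paragraph{Finishing the proof of Theorem~\ref{thm:general}}
Take a learner that uses $T$ samples and fails with probability at most $\delta$ under each $P_z$. Choose $z$ uniformly. Independently, make all the other random choices: the kind of each draw, its signals, its coin if it uses one, and the learner's own randomness. Let $R\sim\mathrm{Binomial}(T,\eta)$ be the number of rare draws.

Fix these other choices, and suppose that $R\le k/2$. Then at least $k/2$ blocks receive no rare draw. Pair each $z$ with the vector $z'$ obtained by flipping the bits of all those blocks. The two vectors produce the same outcomes and, by the first item of Lemma~\ref{lem:family}, the same reports. They therefore produce the same $\hat f$. By the second item, the learner fails for at least one of them. So it fails for at least half of all $z$, and averaging gives
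\[
\Pr[R\le k/2]\le 2\delta.
\]

Both terms of the bound follow from this inequality. First, Markov's inequality gives $\frac12\le\Pr[R>k/2]\le 2\eta T/k$, so $m^n\le9k\le36\eta T$. Second, $(1-\eta)^T=\Pr[R=0]\le2\delta$, so $\log(1/\delta)\le4\eta T$ by \eqref{eq:log}. Adding the two, $m^n+\log(1/\delta)\le40\eta T=1600\,\eps T$. \qed

\section{Sample Complexity for Conditionally Independent Distributions}
Let $\Pind$ be the family of distributions under which $s_1,\dots,s_n$ are independent given $\omega$. As in \cite{LC23}, we assume $0<P(\omega=1)<1$, and the signal spaces may now be infinite.

\begin{theorem}\label{thm:ind}
Suppose there are $n\ge2$ experts, each with at least two possible signals. Then
\[
\Big\lceil\frac{3}{2\eps}\log\frac2\delta\Big\rceil ~\ge~ T_{\Pind}(\eps,\delta) ~\ge~ \frac1{3200\,\eps}\log\frac1\delta.
\]
The upper bound holds for all $\eps,\delta\in(0,1)$, and the lower bound for $\eps\le\frac1{1600}$ and $\delta\le\frac14$.
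\end{theorem}

Throughout this section, $\rho=P(\omega=1)/P(\omega=0)$ denotes the prior odds.

\subsection{Proof of the Upper Bound}
By Bayes' rule, the likelihood ratio of $s_i$ is $\frac1\rho\cdot\frac{r_i}{1-r_i}$. Multiplying these ratios gives the known formula \cite{Bor82} $f^*=f_{\theta^*}$, where
\[
f_\theta(\bm r)=\frac{e^\theta\prod_ir_i}{e^\theta\prod_ir_i+\prod_i(1-r_i)},\qquad\theta^*=-(n-1)\log\rho.
\]
A report of $0$ or $1$ almost surely equals $\omega$, and then $f_\theta(\bm r)=\omega$ for all $\theta$. If no report is $0$ or $1$, then $f_\theta(\bm r)$ increases continuously from $0$ to $1$ as $\theta$ runs over $[-\infty,\infty]$. So almost surely there is a solution $\hat\theta\in[-\infty,\infty]$ of
\[
\sum_{t=1}^Tf_{\hat\theta}(\bm r^{(t)})=\sum_{t=1}^T\omega^{(t)}.
\]
The learner takes the least solution and outputs $f_{\hat\theta}$. (This is maximum likelihood estimation.)

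The function $\theta\mapsto\err_P(f_\theta)$ is continuous on $[-\infty,\infty]$ and vanishes at $\theta^*$. On each side of $\theta^*$, mark the nearest real point where it equals $\eps$, if there is one. These points do not depend on the samples. If the learner fails, then a marked point $\theta$ lies strictly between $\theta^*$ and $\hat\theta$. With $\lambda=\theta-\theta^*$, monotonicity then gives
\begin{equation}\label{eq:score}
\sum_{t=1}^T\lambda\big(\omega^{(t)}-f_\theta(\bm r^{(t)})\big)\ge0.
\end{equation}

Fix a marked point $\theta$, and write $v=f^*(\bm r)$ and $w=f_\theta(\bm r)$. If $0<v<1$, then $e^\lambda=\frac{w(1-v)}{v(1-w)}$, so
\[
\E\big[e^{\lambda(\omega-w)}\mid\bm r\big]=e^{-\lambda w}\,\frac{1-v}{1-w}=\Big(\frac vw\Big)^w\Big(\frac{1-v}{1-w}\Big)^{1-w}\le e^{-2(w-v)^2}.
\]
The last step is Pinsker's inequality, $w\log\frac wv+(1-w)\log\frac{1-w}{1-v}\ge2(w-v)^2$ \cite[Lemma 2.5]{Tsy09}. If $v\in\{0,1\}$, then $\omega=v=w$ and the same bound is trivial. Since $\E[(w-v)^2]=\eps$, estimate \eqref{eq:chord} gives $\E[e^{\lambda(\omega-w)}]\le e^{-2\eps/3}$. By Markov's inequality, \eqref{eq:score} has probability at most $e^{-2T\eps/3}$. The learner thus fails with probability at most $2e^{-2T\eps/3}$, which is at most $\delta$ for the stated $T$. \qed

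\subsection{Proof of the Lower Bound}
We again use a rare event, this time to hide a single bit. Let $\eta=200\eps\le\frac18$ and $c=\frac{\eta}{1+\eta}$. For each $\rho\in\{\eta,2\eta\}$, let $P_\rho\in\Pind$ have prior odds $\rho$ and signals in $\{a,b\}$, distributed as follows:
\[
\begin{array}{l|cc|cc}
 & P_\rho(a\mid\omega=0) & P_\rho(a\mid\omega=1) & \text{report on }a & \text{report on }b\\ \hline
\text{expert }1 & \rho & 1 & 1/2 & 0\\
\text{experts }2,\dots,n & 1 & \eta/\rho & c & 1
\end{array}
\]
The reports follow from Bayes' rule and do not depend on $\rho$. (For $\rho=\eta$, the report $1$ never occurs.)

The report vector $x=(\frac12,c,\dots,c)$ arises exactly when all signals are $a$. Its probability is at least $\frac{\rho}{1+\rho}\ge c$, and its posterior odds are $(\eta/\rho)^{n-1}$. So $f^*(x)=\frac12$ under $P_\eta$, while $f^*(x)\le\frac13$ under $P_{2\eta}$. Any aggregator misses one of these values by at least $\frac1{12}$, and so has error at least $c/144>\eps$ under one of the two distributions.

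Under either distribution, a sample equals $\bm r=(0,c,\dots,c)$, $\omega=0$ with probability $\frac{1-\rho}{1+\rho}\ge1-4\eta$. Given that all $T$ samples take this value, the learner's output has the same law in both cases. In one of the cases it must then fail with probability at least $\frac12$. Hence $(1-4\eta)^T\le2\delta$, and \eqref{eq:log} gives $\log(1/\delta)\le16\eta T=3200\,\eps T$. \qed

\section{Conclusion and Discussion}
The exponential cost of forecast aggregation has a simple explanation. There can be $\Omega(m^n)$ combinations of reports whose meaning cannot be deduced from the reports themselves. The principal must wait to see a constant fraction of them, and they may appear only once in about $1/\eps$ samples.

\paragraph{The dependency on $\eps$}
Theorems~\ref{thm:general} and~\ref{thm:ind} confirm, for binary events, the conjecture in \cite[Section 7]{LC23} that the sample complexity scales as $1/\eps$. We have not tried to optimize the constants.

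\paragraph{Other future directions}
\begin{itemize}
\item \emph{Nearly uniform distributions:} Beyond the statement \eqref{eq:LC}, the proof in \cite{LC23} shows that aggregation stays hard for nearly uniform distributions. Our hard instances are far from uniform. Is there an equally short argument for that restricted family?
\item \emph{Multi-outcome events:} Lin and Chen also extend their bounds to events with more than two outcomes, which we have not treated. For conditionally independent experts, the optimal aggregator then has several unknown parameters, and checking two points no longer suffices.
\end{itemize}

\end{document}
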